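# From Unordered Costs to Monge Structure: Near-Optimal Order Discovery in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A transportation problem with a Monge cost matrix is solved by the northwest-corner rule, and the rule remains accurate when the matrix is nearly Monge. Both facts presuppose suitable orders of the sources and the targets. We study the global problem of finding the row and column orders that bring an arbitrary matrix closest to the Monge cone. For least squares we determine its approximability: there is a deterministic polynomial-time $(1+\varepsilon)$-approximation for every fixed $\varepsilon>0$, while the exact problem is strongly NP-hard and has no fully polynomial scheme unless P = NP. For every entrywise $\ell_p$ norm, $1\le p\le\infty$, we give a polynomial-time algorithm whose ratio is an absolute constant. These results need no noise model, separation condition or ground geometry. They yield orders whose transport-regret certificate is within a constant factor of the best available one, for all marginals at once. They also give a constant-factor approximation for fitting a line metric in every $\ell_p$ norm, improving an $O(\log^{1/p}n)$ bound of Dhamdhere.

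## 1 Introduction

Order can make optimal transport (OT) explicit. A matrix $M\in\mathbb R^{m\times n}$ is *Monge* if
$$M_{ij}+M_{k\ell}\le M_{i\ell}+M_{kj},\qquad i<k,\ j<\ell .$$
For such a cost, a single sweep through the rows and columns gives an optimal plan, whatever the marginals [2].

Luo and Yang [1] showed that this structure arises in any dimension when the supports are chains in an acute cone. They also bounded the regret of the sweep by twice the sup-norm distance from the cost to the Monge cone. Their theory starts from given orders. It can compare a few candidates, but it leaves global order discovery open.

If some reordering makes the matrix exactly Monge, a classical algorithm finds one [2], [3]. With measured costs, usually no reordering does. Hütter, Mao, Rigollet and Robeva [4] therefore considered a least-squares fit over all $m!\,n!$ pairs of orders, which they regarded as unlikely to be computable efficiently. This leaves the following question.

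> *Given an arbitrary cost matrix, can one efficiently find orders that make it almost as close to Monge as any orders can?*

Write $\delta_p(C;\sigma,\tau)$ for the entrywise $\ell_p$ distance from the reordered matrix to the Monge cone, and $\delta_p^*(C)$ for its minimum over all orders. Our main theorem computes, in polynomial time for each fixed $\varepsilon>0$, orders with
$$\delta_2(C;\sigma,\tau)\le(1+\varepsilon)\,\delta_2^*(C).$$

There are three obstacles. The two orders depend on each other. The best Monge matrix can have full rank and $mn$ free parameters. Finally, $\delta_2^*(C)$ can be arbitrarily small compared with $C$, so an additive approximation does not help.

The main structural fact is that a near-optimal *row order* can be computed from only $O_\varepsilon(\log n)$ averages of the columns, although a near-optimal *matrix* cannot. These averages depend on the unknown column order, but they can be enumerated to sufficient accuracy. What remains is to fit a cone chain in logarithmic dimension:
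$$\boxed{\text{coarse orders}\ \Longrightarrow\ \text{column averages}\ \Longrightarrow\ \text{chain fit}\ \Longrightarrow\ \text{near-optimal orders}.}$$

### 1.1 Contributions

1. **A constant factor in every $\ell_p$ norm.** We compute short lists of orders that nearly sort every permuted Monge matrix close to the input. This gives an approximation ratio independent of $m$, $n$ and $p$ (Theorem 1).
2. **The approximability of least-squares order discovery.** We give a deterministic polynomial-time approximation scheme (Theorem 2). It rests on a scheme for fitting cone chains (Theorem 3). An exact or fully polynomial algorithm would imply P = NP (Theorem 4).
3. **Consequences for transport and line costs.** We obtain near-best regret certificates (Corollary 1) and a constant-factor approximation for one-dimensional scaling (Corollary 2).

*Scope and boundaries.* All guarantees are worst-case bounds on the distance to the Monge cone. We do not optimize the separate adjacent-defect score of [1], and we do not derive statistical rates. The constants and exponents are large, so the results establish polynomial-time approximability and not practical efficiency.

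## 2 Related Work

### 2.1 Recognition and Estimation of Monge Structure

Burkard, Klinz and Rudolf [2] survey Monge matrices, including the recognition algorithm of Deineko and Filonenko [3]. Recognition decides whether $\delta_p^*(C)=0$.

The closest work on inexact data is [4]. It analyzes global least squares, with an additional bound on the total Monge margin, under sub-Gaussian noise. It also gives two efficient estimators with slower rates. Related statistical models have shape-constrained columns and one hidden order [5], [6], [7]. These works bound a risk under random noise. We know of no earlier approximation ratio for $\delta_2^*$ on arbitrary inputs.

### 2.2 Fitting Ordered and Metric Structure

Chepoi and Seston [8] fit Robinson dissimilarities within a factor $16$ in $\ell_\infty$. Cohen-Addad et al. [11] fit tree metrics within a constant factor in $\ell_1$. For line metrics, Håstad, Ivansson and Lagergren [9] obtained a factor $2$ in $\ell_\infty$. For finite $p$, the best earlier ratio known to us is Dhamdhere's $O(\log^{1/p}n)$ [10]. Corollary 2 keeps his reduction to a choice of signs around a pivot and replaces the method for choosing them.

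### 2.3 Algorithmic Antecedents

Several of our devices are adapted from other problems. Pivoting is familiar from ranking and clustering [12], and clustering by increasing radius from facility location [13]. Kenyon-Mathieu and Schudy [14] improve a constant-factor ranking to a near-optimal one. Our averaging over scales is a form of shifting [15]. Sampling to approximate means appears in [16], and guessing a sketch of an unknown optimum in [17]. The choice of a resolution in Appendix E is the energy-increment argument of regularity lemmas. The hardness proof starts from the cut-norm instances of Alon and Naor [18].

## 3 Problem Setup and Structural Notions

### 3.1 Orders and Distance to the Monge Cone

Let $m,n\ge2$. An order $\sigma$ lists the rows as $\sigma(1),\dots,\sigma(m)$, and $C^{\sigma,\tau}_{st}=C_{\sigma(s)\tau(t)}$. A dot in place of an order leaves that index unchanged. All matrix norms are entrywise, so $\|\cdot\|_2$ is the Frobenius norm.

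**Definition 1 (Order discovery).** For $1\le p\le\infty$, let
$$\delta_p(C;\sigma,\tau)=\min\{\|C-M\|_p:\ M^{\sigma,\tau}\text{ is Monge}\},\qquad \delta_p^*(C)=\min_{\sigma,\tau}\delta_p(C;\sigma,\tau).$$

For fixed orders this is a convex program. Adding a matrix of the form $(f_i+g_j)$ does not affect the Monge inequalities. We write $\bar M$ for the matrix obtained in this way that has zero row and column sums.

### 3.2 Chains

A family of vectors is a *chain* if any two are comparable coordinatewise. With $[\cdot]_+$ the coordinatewise positive part, define
$$\iota(u,v)=\min\{\|[u-v]_+\|,\ \|[v-u]_+\|\}$$
for the $\ell_p$ norm in use. This quantity vanishes on comparable pairs and is $1$-Lipschitz in each argument.

For $v\in\mathbb R^n$, put $\nabla_tv=v_t-v_{t+1}$. Then $M^{\sigma,\cdot}$ is Monge exactly when every $\nabla_t$ of the rows is nondecreasing along $\sigma$. Two nonincreasing vectors with zero sum have nonnegative inner product, by Chebyshev's sum inequality. Thus the successive row differences of a centered Monge matrix are mutually acute, and so are its successive column differences.

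### 3.3 Computational Conventions

Norm evaluations and fixed-order fits count as polynomial-time steps. For $p\in\{1,2,\infty\}$, the fits are linear or convex quadratic programs and can be solved exactly on rational data. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

## 4 Order Discovery in Every Entrywise Norm

### 4.1 Chains with Unknown Orientation

The difference of two columns of a permuted Monge matrix is monotone along the hidden row order. Its direction is unknown, because it depends on the column order. This leads to the following problem.

**Proposition 1 (List recovery of a chain).** Given $y_1,\dots,y_m\in\mathbb R^D$ and $p$, one can compute in polynomial time a list of at most $2m^3$ orders with the following property. If every coordinate of $x_1,\dots,x_m\in\mathbb R^D$ is monotone, in either direction, along an order $\sigma^*$, then some listed $\sigma$ satisfies
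$$\|(x_{\sigma(t)}-x_{\sigma^*(t)})_t\|_p\le1000\,\|(x_i-y_i)_i\|_p .$$

*Proof sketch.* Take an accurate point as the origin. On each side of it, the coordinatewise absolute values form a chain of known orientation. Logarithmically many pivots determine the sides up to an affordable error. The full proof is in Appendix A.

### 4.2 Constant-Factor Approximation

**Theorem 1 (Constant-factor order discovery).** Given $C$ and $1\le p\le\infty$, one can compute in deterministic polynomial time at most $2m^3$ row orders and $2n^3$ column orders with the following property. Whenever $M^{\sigma^*,\tau^*}$ is Monge, some listed $\sigma$ and $\tau$ satisfy
$$\max\bigl\{\|\bar M^{\sigma,\cdot}-\bar M^{\sigma^*,\cdot}\|_p,\ \|\bar M^{\cdot,\tau}-\bar M^{\cdot,\tau^*}\|_p\bigr\}\le2000\,\|C-M\|_p \tag{1}$$
and $\delta_p(C;\sigma,\tau)\le4001\,\|C-M\|_p$. In particular, the best listed pair has $\delta_p(C;\sigma,\tau)\le4001\,\delta_p^*(C)$.

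Inequality (1) says more than the approximation ratio: the lists come close to the orders of every good fit. The next section uses this stronger property.

## 5 Near-Optimal Least-Squares Order Discovery

**Theorem 2 (Approximation scheme).** For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm that, given any $C\in\mathbb R^{m\times n}$, returns orders with
$$\delta_2(C;\sigma,\tau)\le(1+\varepsilon)\,\delta_2^*(C).$$

We state the ingredients and then deduce the theorem. Their proofs are in Appendices B–E.

### 5.1 Fitting a Cone Chain

Let $|\cdot|$ denote the standard Euclidean norm on $\mathbb R^N$.

**Theorem 3 (Chain fitting).** Let $\|\cdot\|$ be a Euclidean norm on $\mathbb R^N$ with $\kappa^{-1}|v|\le\|v\|\le\kappa|v|$. Given $y_1,\dots,y_m$ and $0<\varepsilon\le1$, one can find a chain $(x_i)$ that minimizes $\sum_i\|y_i-x_i\|^2$ within a factor $1+\varepsilon$, in deterministic time $(m2^N)^{O_{\varepsilon,\kappa}(1)}$.

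In the language of [1], this fits a chain in a simplicial cone under a Mahalanobis cost. The time is polynomial when $N$ is logarithmic in the input size and $\kappa$ is bounded.

### 5.2 Strips and Low-Dimensional Coordinates

Let $d(t)=\min(t,n+1-t)$ be the depth of position $t$. Form a binary tree of intervals by repeatedly splitting $\{1,\dots,n\}$ as evenly as possible. For an integer $h\ge1$, the *$h$-strips* are the maximal tree intervals $J$ such that
$$|J|=1\qquad\text{or}\qquad h|J|\le\min_{t\in J}d(t).$$
They form a partition, which is refined as $h$ grows. The first and last strips are singletons. A *boundary* is a position $b<n$ at which a strip ends.

Let $P_h$ be the orthogonal projection that averages a row vector over each strip. Let $W_h$ be the space of zero-sum vectors that are constant on strips. With $d_t=\min(t,n-t)$, define
$$\mathcal E(v)=\sum_{t<n}d_t(\nabla_tv)^2 .$$
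For a matrix, $\mathcal E$ denotes the sum over its rows.

**Lemma 1 (Geometry of strips).** There are $O(h\log n)$ strips. At most $24h$ of them have size in any one range $[2^k,2^{k+1})$. Moreover,
$$\mathcal E(vP_h)\le24h\|v\|_2^2\quad(v\in\mathbb R^n),\qquad \|v\|_2^2\le O(h)\,\mathcal E(v)\quad(v\in W_h).$$

Use the numbers $\sqrt{d_b}\,\nabla_bv$, indexed by boundaries, as coordinates on $W_h$. The nonincreasing vectors then form the positive orthant, and Theorem 3 applies with $N=O(h\log n)$ and $\kappa^2=O(h)$. Rounding the weights to powers of two keeps the coordinates rational.

### 5.3 Lifting a Change of Order

**Lemma 2 (Lifting).** Suppose that $M^{\sigma^*,\cdot}$ and $X^{\sigma,\cdot}$ are Monge, and put $G=(X-M)P_h$. There is a matrix $M'$ such that $(M')^{\sigma,\cdot}$ is Monge and
$$\|M'-(M+G)\|_2^2\le\frac8h\,\mathcal E(G).$$

When $G$ varies slowly across strips, we can therefore combine the row order and strip averages of $X$ with the fine detail of $M$.

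### 5.4 Enumerating the Strip Averages

**Lemma 3 (Enumeration).** Let $C=M+R$ with $\|R\|_2\le\Delta$ and $\Delta>0$. Suppose that the successive column differences of $M$ have pairwise nonnegative inner products. Given $M$, $R$, $\Delta$, $h$ and $0<\varepsilon\le1$, one can list $n^{O_{h,\varepsilon}(1)}$ matrices, in time polynomial in $m$, $n$ and the list size, with the following property. For every order $\tau$ with $\|M^{\cdot,\tau}-M\|_2\le\Delta$, some listed $Z$ satisfies
$$\|Z-C^{\cdot,\tau}P_h\|_2=O(\varepsilon\Delta).$$

### 5.5 Replacing One Order at a Time

**Proposition 2 (Row replacement).** For fixed $0<\varepsilon\le1/2$, one can compute from $C$, in polynomial time, a list of row orders with the following property. For every pair with $\delta_2(C;\sigma^*,\tau^*)\le2\delta_2^*(C)$, some listed $\sigma$ satisfies
$$\delta_2(C;\sigma,\tau^*)\le(1+O(\varepsilon))\,\delta_2(C;\sigma^*,\tau^*).$$

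*Proof of Theorem 2.* Compute the lists of Proposition 2 for $C$ and for $C^\top$, with a sufficiently small accuracy parameter. Start from an optimal pair and replace its row order by a listed one. The new pair is still within a factor $2$ of optimal, so its column order can be replaced as well. Thus some listed pair has ratio $(1+O(\varepsilon))^2$. Evaluate all listed pairs, return the best, and rescale $\varepsilon$. ∎

## 6 Consequences for Transport and Line Costs

### 6.1 Regret Under the Discovered Orders

For probability marginals $a,b$, let $\pi_{\rm NW}$ be the northwest-corner plan in the orders $(\sigma,\tau)$. Let $p'$ be the exponent conjugate to $p$.

**Corollary 1 (Near-best regret certificate).** The best pair in Theorem 1 satisfies, for all $a,b$,
$$\langle C,\pi_{\rm NW}\rangle-\mathrm{OT}_C(a,b)\le2\alpha\,\delta_p^*(C)\min\{\|a\|_{p'},\|b\|_{p'}\}$$
with $\alpha=4001$. For $p=2$, the pair in Theorem 2 satisfies the same bound with $\alpha=1+\varepsilon$.

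For $p=\infty$ this is, up to a constant, the distance-to-Monge bound of [1] evaluated at the best possible orders.

### 6.2 Fitting a One-Dimensional Ground Cost

**Corollary 2 (Line metrics).** Let $1\le p\le\infty$, and let $D$ be a symmetric nonnegative $n\times n$ matrix with zero diagonal. In deterministic polynomial time one can find $x\in\mathbb R^n$ that minimizes
$$\bigl\|(D_{ij}-|x_i-x_j|)_{i,j}\bigr\|_p$$
within an absolute constant factor.

For $p=2$ this is least-squares multidimensional scaling in one dimension. Both corollaries are proved in Appendix F.

## 7 The Boundary of Tractability

**Theorem 4 (Hardness).** Computing $\delta_2^*(C)$ is NP-hard, even for integer matrices with polynomially bounded entries. Unless P = NP, no algorithm achieves ratio $1+\varepsilon$ in time polynomial in both the input size and $1/\varepsilon$.

The reduction, given in Appendix G, uses heavily repeated rows and columns to fix a bent chain. Every other row or column has two equally good positions on that chain, and these choices encode a cut.

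## 8 Discussion and Limitations

The exponent in Theorem 2 is doubly exponential in a polynomial of $1/\varepsilon$. Theorem 4 does not exclude a running time of the form $f(\varepsilon)(mn)^{O(1)}$, and we leave that question open. The proof of Proposition 2 uses orthogonality, so for $p\ne2$ we obtain only a constant factor.

The algorithms also certify the absence of structure. The returned distance, divided by the approximation ratio, is a lower bound for every pair of orders. A poor fit therefore cannot be blamed on a poor set of candidate orders.

## 9 Conclusion

The orders required by Monge transportation need not be supplied in advance. For any cost matrix, orders within a constant factor of the best can be found in every entrywise $\ell_p$ norm. In least squares, every fixed relative accuracy is attainable in polynomial time, while exact optimization is NP-hard.

## Appendix A: Constant-Factor Order Discovery

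In this appendix $\|\cdot\|=\|\cdot\|_p$.

**Lemma A.1 (Known orientation).** Given vectors $(y_i)$, one can compute an order with the following property. For every chain $(x_i)$, with $e_i=\|x_i-y_i\|$, there are numbers $\rho_i\ge0$ such that $\|\rho\|\le9\|e\|$ and
$$\|[x_i-x_j]_+\|\le\rho_i+\rho_j\qquad\text{whenever $i$ precedes $j$}.$$

*Proof.* Build a greedy matching by scanning pairs in decreasing order of $\iota(y_i,y_j)$. Let $r_i$ be the value of the pair containing $i$, or zero if $i$ is unmatched. Every pair satisfies $\iota(y_i,y_j)\le\max(r_i,r_j)$. Since $\iota(y_i,y_j)\le e_i+e_j$, we have $\|r\|\le2\|e\|$.

Now scan the items in increasing order of $r_i$. Attach $i$ to an earlier leader within distance $3r_i$ if there is one. Otherwise make $i$ a leader. Orient each pair of leaders as $a\to b$ so that $\|[y_a-y_b]_+\|=\iota(y_a,y_b)$.

Suppose that $a\to b\to c\to a$, with $c$ scanned last. Then $\|[y_c-y_a]_+\|\le r_c$ and $\|[y_a-y_c]_+\|\le2r_c$. Hence $\|y_c-y_a\|\le3r_c$, which is impossible for a leader. The tournament is therefore transitive.

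List the leaders in tournament order, each followed by its attached items. If $i$ precedes $j$, then
$$\|[y_i-y_j]_+\|\le3r_i+3r_j+\max(r_i,r_j).$$
Take $\rho=4r+e$. ∎

*Proof of Proposition 1.* Let $E=\|(x_i-y_i)_i\|$. The list is generated by three enumerated choices, and we analyze the correct ones.

*Origin.* Enumerate an item $o$ that minimizes $\|x_o-y_o\|$. Translate the two families separately so that $x_o=y_o=0$. The new errors $e_i=\|x_i-y_i\|$ satisfy $\|e\|\le2E$.

Call an item *left* if it precedes $o$ in $\sigma^*$, and *right* otherwise. On each side, the vectors $\operatorname{abs}(x_i)$ of absolute values form a chain that increases away from $o$. For the coordinatewise median,
$$\|\operatorname{med}(0,x_i,x_j)\|=\begin{cases}\min(\|x_i\|,\|x_j\|)&\text{if $i,j$ are on the same side},\\0&\text{otherwise.}\end{cases}\tag{A.1}$$

*Pivots.* Number the items in decreasing order of $\|y_i\|$, and let block $k$ consist of the numbers in $[2^k,2^{k+1})$. Enumerate an integer $0\le u<2^{\lfloor\log_2m\rfloor}$. Give every item $i$ in block $k\ge1$ the pivot
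$$j(i)=2^{k-1}+(u\bmod2^{k-1}).$$
For uniform $u$, this pivot is uniform in block $k-1$. When $p<\infty$, the average of $\sum_{i\ge2}e_{j(i)}^p$ is therefore at most $2\sum_ie_i^p$. So some $u$ gives $\|(e_{j(i)})_{i\ge2}\|\le2\|e\|$. For $p=\infty$ this holds for every $u$.

*Sides.* Enumerate the true side of item $1$ and of each block's pivot. There are at most $2m$ possibilities. Assign item $1$ to its true side. Assign $i\ge2$ to the true side of $j=j(i)$ if
$$\|\operatorname{med}(0,y_i,y_j)\|\ge\|y_i\|/2,$$
and to the other side otherwise. The median is $1$-Lipschitz in each argument, and $\|y_j\|\ge\|y_i\|$. By (A.1), a wrong assignment forces $\|y_i\|\le4(e_i+e_j)$.

Put $x_i'=x_i$ if $i$ is assigned correctly, and $x_i'=0$ otherwise. Then
$$\|(x_i'-y_i)_i\|\le12\|e\|,\qquad\|(x_i'-x_i)_i\|\le13\|e\|.$$
Apply Lemma A.1 to the vectors $\operatorname{abs}(y_i)$ on each assigned side, comparing with the chain $\operatorname{abs}(x_i')$. This gives radii with $\|\rho\|\le108\|e\|$. Let $\sigma$ be the reversed left order followed by the right order.

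*Error.* Let $\Gamma_s=x_{\sigma^*(s)}$. Write $x_i'=\Gamma_{s_i}$, where $s_i$ is the true rank of $i$ if it is assigned correctly and the rank of $o$ otherwise. Suppose that $i$ precedes $j$ in $\sigma$ but $s_i>s_j$. Then both are assigned to the same side, and Lemma A.1 gives $\|x_i'-x_j'\|\le\rho_i+\rho_j$.

By monotonicity, $I_i=\{s:\|\Gamma_s-x_i'\|\le2\rho_i\}$ is an interval containing $s_i$. If $i$ precedes $j$, then either $s_i\le s_j$, or $s_j\in I_i$, or $s_i\in I_j$. In each case $\min I_i\le\max I_j$. Hence
$$\phi(t)=\max_{t'\le t}\min I_{\sigma(t')}$$
is nondecreasing and belongs to $I_{\sigma(t)}$. It follows that
$$\|(x_{\sigma(t)}-\Gamma_{\phi(t)})_t\|\le13\|e\|+2\|\rho\|\le458E.$$

Sorting a scalar sequence does not increase its $\ell_p$ distance to a sequence that is monotone in the same direction. Applying this in each coordinate gives $\|(\Gamma_t-\Gamma_{\phi(t)})_t\|\le458E$. The triangle inequality completes the proof. ∎

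*Proof of Theorem 1.* Define $\Phi(v)=n^{-1/p}(v_j-v_k)_{j,k}$. Jensen's inequality and the triangle inequality give
$$\|v-\operatorname{mean}(v)\mathbf 1\|\le\|\Phi(v)\|\le2\|v\|.$$
Every coordinate of $\Phi$, applied to the rows of $M$, is monotone along $\sigma^*$. Apply Proposition 1 to the images of the rows of $C$. Row differences of $\bar M$ are the centered row differences of $M$, so the row bound in (1) follows. The column bound is symmetric.

Finally, $\bar M^{\sigma^*,\tau^*}+(M-\bar M)^{\sigma,\tau}$ is Monge. By (1), it lies within $4000\|C-M\|$ of $M^{\sigma,\tau}$. ∎

## Appendix B: Fitting a Cone Chain

Here $\iota$ is taken in the norm $|\cdot|$. Write $c\triangleleft z$ if $|[c-z]_+|\le|[z-c]_+|$. This relation persists when $c$ decreases or $z$ increases.

Let $A=\{c_1\le\dots\le c_q\}$ be a possibly empty chain, and set $c_0=-\infty$ and $c_{q+1}=+\infty$. The indices $\alpha\in\{1,\dots,q\}$ with $c_\alpha\triangleleft z$ form an initial segment, whose length we denote by $\gamma_A(z)$. Define
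$$I_A(z)=\operatorname{med}(c_\gamma,z,c_{\gamma+1}),\qquad\gamma=\gamma_A(z).$$

**Lemma B.1 (Insertion).** If $B$ is a chain, then $A\cup I_A(B)$ is a chain. Moreover,
$$|I_A(z)-z|\le2\max_{c\in A}\iota(c,z),$$
where an empty maximum is zero.

*Proof.* The point $I_A(z)$ lies between $c_\gamma$ and $c_{\gamma+1}$, so it is comparable with all of $A$. Let $z\le z'$. Then $\gamma_A(z)\le\gamma_A(z')$. If these are equal, monotonicity of the median gives $I_A(z)\le I_A(z')$. Otherwise $c_{\gamma+1}$ lies between the two images. Finally,
$$|I_A(z)-z|\le|[c_\gamma-z]_+|+|[z-c_{\gamma+1}]_+|.$$
By the definition of $\gamma$, each nonzero term equals the corresponding value of $\iota$. ∎

*Proof of Theorem 3.* Let $(x_i)$ be an optimal chain, of cost $F^*$. Apply Proposition 1 with $p=2$ and fit a chain in each listed order. The best fit has cost $O(\kappa^4)F^*$.

We now improve a current chain $(z_i)$ of cost $F>0$. Put
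$$k=\lceil12000\kappa^4/\varepsilon\rceil,\qquad T=1+(28\cdot2^k)^2.$$
A *scale* is an integer power of two $a\in(2^{-k}\sqrt{F/m},\,\kappa\sqrt F]$. There are $L=O(k+\log(\kappa m))$ scales. For each scale, write $b=2^ka$.

*Moves at one scale.* Consider the points of the grid $(a/\lceil\sqrt N\rceil)\mathbb Z^N$ within distance $3b$ of some $z_i$. A ball of radius $r$ has volume at most $(O(r)/\sqrt N)^N$, so there are $m2^{O(kN)}$ such points. Let $\mathcal Z$ consist of all $\operatorname{med}(z,v,z')$, where $v$ is one of these grid points and $z,z'\in\{z_1,\dots,z_m,\pm\infty\}$. Discard infinite values. Then $|\mathcal Z|\le m^32^{O(kN)}$.

A *move* is a chain $B=\{c_1,\dots,c_q\}\subset\mathcal Z$ of distinct points, listed increasingly. It sends item $i$ to the point nearest to $y_i$, in the norm $\|\cdot\|$, among
$$I_B(z_i)\qquad\text{and}\qquad c_\beta\ \ \text{with }1\le\beta\le q,\ |\beta-\gamma_B(z_i)|\le T.$$
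The result is a chain by Lemma B.1.

Whether $\gamma_B(z_i)=\gamma$ depends only on $c_\gamma$ and $c_{\gamma+1}$. The total cost of these items therefore depends only on $c_{\gamma-T},\dots,c_{\gamma+T}$. Take such tuples, padded by $\pm\infty$, as the states of a dynamic program. It finds the cheapest move in time $(m|\mathcal Z|)^{O(T)}$. Denote its cost by $F_a$.

*A comparison move.* Define
$$s_i=\max\{|y_i-x_i|,\ |y_i-z_i|,\ \sqrt{F/m}\}.$$
Then $|x_i-z_i|\le2s_i$, $s_i\le\kappa\sqrt F$ and $\sum_is_i^2\le3\kappa^2F$. At scale $a$, call $i$ *fine* if $s_i<a$, *active* if $a\le s_i<b$, and *coarse* if $s_i\ge b$.

Let $A=\{z_j:j\text{ is fine}\}$. For each active $i$, round $x_i$ down coordinatewise to a grid point $v_i$. These points form a chain, with $|v_i-x_i|\le a$ and $|v_i-z_i|\le3b$. For fine $j$, comparability of $x_j$ and $x_i$ gives $\iota(z_j,v_i)\le3a$. Hence $I_A(v_i)$ belongs to $\mathcal Z$ and lies within $7a$ of $x_i$.

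Scan the points $I_A(v_i)$ increasingly. Keep the first, and keep each later point that is at distance at least $a$ from the last one kept. Call the resulting move $B$. We examine the three kinds of items.

- **Fine items.** Since $A\cup B$ is a chain, $I_B(z_i)=z_i$. The cost of the item does not increase.
- **Coarse items.** Each point of $B$ lies within $7a+2b\le9b$ of the current chain. Thus $|I_B(z_i)-z_i|\le18b$, and this holds for every item. The cost of a coarse item increases by at most $\kappa^2(36bs_i+324b^2)\le360\kappa^2bs_i$.
- **Active items.** Some $c_\beta\in B$ lies within $8a$ of $x_i$, and hence within $28b$ of $I_B(z_i)$. Squared distances $|\cdot|^2$ are superadditive along a chain, and successive points of $B$ are at least $a$ apart. Therefore $|\beta-\gamma_B(z_i)|\le T$. The item may use $c_\beta$, at cost at most $\|y_i-x_i\|^2+80\kappa^2as_i$.

*Summing over scales.* Each item is active at exactly $k$ scales. The values of $a$ at those scales sum to at most $2s_i$. The values of $b$ at the scales where it is coarse also sum to at most $2s_i$. Consequently,
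$$\sum_a(F_a-F)\le-k(F-F^*)+880\kappa^2\sum_is_i^2\le-k(F-F^*)+3000\kappa^4F.$$

If $F-F^*>\varepsilon F/2$, the right side is at most $-F$, so some scale has $F_a\le(1-1/L)F$. Apply such moves for as long as one exists. The initial cost is $O(\kappa^4)F^*$, so the process stops after $O(L\log(2\kappa))$ rounds. At termination, $F\le F^*/(1-\varepsilon/2)\le(1+\varepsilon)F^*$. ∎

## Appendix C: Strips and Lifting

Write $\mathbf 1_{[t]}$ for the indicator of the first $t$ positions, so that
$$v=v_n\mathbf 1+\sum_{t<n}(\nabla_tv)\mathbf 1_{[t]}.$$

*Proof of Lemma 1.* The parent $J'$ of a strip $J$ satisfies $|J'|\le3|J|$ and $\min_{J'}d<h|J'|$. Since $d$ is $1$-Lipschitz,
$$d(t)\le6h|J|\qquad(t\in J).\tag{C.1}$$
The number of strips is therefore at most $\sum_t6h/d(t)=O(h\log n)$. Strips of size below $2^{k+1}$ occupy at most $24h2^k$ positions, which gives the second count.

Let a boundary $b$ separate strips $J$ and $J''$. By (C.1), both have size at least $d_b/(6h)$. For $v$ constant on strips,
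$$d_b(\nabla_bv)^2\le12h\bigl(|J|v_J^2+|J''|v_{J''}^2\bigr).$$
Summing over boundaries proves the first energy bound.

For the second bound, let $f_b=\mathbf 1_{[b]}-(b/n)\mathbf 1$. Every $v\in W_h$ equals $\sum_b(\nabla_bv)f_b$. For $b\le b'$,
$$0\le\langle f_b,f_{b'}\rangle=b(n-b')/n\le\min(d_b,d_{b'}).$$
The Gram matrix of the vectors $f_b/\sqrt{d_b}$ thus has entries at most $\sqrt{\min(d_b,d_{b'})/\max(d_b,d_{b'})}$. By (C.1), each dyadic range of $d_b$ contains $O(h)$ boundaries. The row sums of the Gram matrix are therefore $O(h)$, and so is its largest eigenvalue. ∎

*Proof of Lemma 2.* Write $P=P_h$. For each $t<n$,
$$\mathbf 1_{[t]}P=\sum_b\lambda_{tb}\mathbf 1_{[b]},$$
where the $\lambda_{tb}$ are convex weights on boundaries. They are supported on $t$ if $t$ is a boundary, and on the two boundaries around $t$ otherwise. Define
$$\varphi_b(v)=\sum_t\lambda_{tb}(\nabla_tv)\mathbf 1_{[t]},\qquad g_b(v)=\sum_t\lambda_{tb}\nabla_tv.$$
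Then
$$v=v_n\mathbf 1+\sum_b\varphi_b(v),\qquad vP=v_n\mathbf 1+\sum_bg_b(v)\mathbf 1_{[b]}.\tag{C.2}$$

Let $U_b$ be the convex hull of $\{\mathbf 1_{[t]}:\lambda_{tb}>0\}$. Along $\sigma^*$, the numbers $g_b(M_i)$ are nondecreasing, where $M_i$ denotes row $i$. Each increment of $\varphi_b(M_i)$ equals the increment of $g_b(M_i)$ times an element of $U_b$.

Linear interpolation therefore gives a continuous piecewise linear map $\psi_b:\mathbb R\to\mathbb R^n$ with slopes in $U_b$ and $\psi_b(g_b(M_i))=\varphi_b(M_i)$. Outside the observed range we use the slope $\mathbf 1_{[b]}$. Set
$$M_i'=X_{in}\mathbf 1+\sum_b\psi_b(g_b(X_i)).$$
The numbers $g_b(X_i)$ are nondecreasing along $\sigma$, and every slope is a nonincreasing vector. Hence $(M')^{\sigma,\cdot}$ is Monge.

By (C.2), there are $u_{ib}\in U_b$ such that
$$M_i'-M_i-G_i=\sum_b(\nabla_bG_i)\,(u_{ib}-\mathbf 1_{[b]}).$$
The vector $u_{ib}-\mathbf 1_{[b]}$ has entries in $[-1,1]$. It is supported on those strips adjacent to $b$ that are not singletons, and each of these has size at most $2d_b/h$. At most two terms contribute at any position. The squared norm of the sum is thus at most $(8/h)\sum_bd_b(\nabla_bG_i)^2$. Sum over $i$. ∎

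## Appendix D: Enumerating the Strip Averages

*Proof of Lemma 3.* In this proof subscripts denote columns. Let $N$ be the number of strips. On a strip $J$, the column to be approximated is
$$\frac1{|J|}\sum_{t\in J}M_t+\frac1{|J|}\sum_{t\in J}(M_{\tau(t)}-M_t)+\frac1{|J|}\sum_{j\in\tau(J)}R_j.\tag{D.1}$$
Its squared error is counted with weight $|J|$. The first term is known. Put
$$g=2\lceil h/\varepsilon^2\rceil,\qquad k=\lceil g/\varepsilon^2\rceil.$$
We first use random samples and then remove the randomness.

*The second term.* Sample $k$ independent uniform positions in each strip, and replace the mean by the sample mean. The expected weighted squared error is at most $\Delta^2/k$. Also,
$$V=\sum_J\frac{|J|}k\sum_{t\text{ sampled in }J}\|M_{\tau(t)}-M_t\|_2^2$$
has expectation at most $\Delta^2$.

Let $\eta_J=\varepsilon\Delta/\sqrt{N|J|}$. For a sample $t\in J$, start at $j_0=t$. Let $j_{q+1}$ be the first index after $j_q$ with $\|M_{j_{q+1}}-M_{j_q}\|_2\ge\eta_J$. Define $j_{-1},j_{-2},\dots$ in the same way to the left.

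Let $j_q$ be the last of these indices reached on the way from $t$ to $\tau(t)$. Acuteness makes squared distances superadditive, so
$$\|M_{\tau(t)}-M_{j_q}\|_2<\eta_J,\qquad|q|\,\eta_J^2\le\|M_{\tau(t)}-M_t\|_2^2.$$
Replacing every sampled $M_{\tau(t)}$ by its $M_{j_q}$ changes the matrix by at most $\varepsilon\Delta$. If $V\le4\Delta^2$, the $kN$ integers $q$ satisfy $\sum|q|\le4kN/\varepsilon^2$. There are $2^{O(kN/\varepsilon^2)}$ such integer vectors, and we enumerate them.

*The third term.* Let $r_1\ge r_2\ge\cdots$ be the column norms of $R$, padded with zeros. Let $H_J$ consist of the $\min(n,g|J|)$ columns of largest norm. Discard from (D.1) the columns $R_j$ with $j\notin H_J$. By Lemma 1, the weighted squared error is at most
$$\sum_J|J|\,r_{g|J|}^2\le48h\sum_{\ell\ge0}2^\ell r_{g2^\ell}^2\le\frac{96h}g\Delta^2=O(\varepsilon^2\Delta^2).$$

Sample $k$ independent uniform elements of $H_J$, and estimate what remains by
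$$\frac{|H_J|}{k|J|}\sum_{j\text{ sampled}}\mathbf 1\{j\in\tau(J)\}\,R_j.$$
This estimate is unbiased. Its variance, multiplied by $|J|$, is at most $(g/k)\sum_{j\in\tau(J)}\|R_j\|_2^2$. These bounds sum to at most $\varepsilon^2\Delta^2$. We enumerate the $kN$ membership bits.

*Derandomization.* By Markov's inequality, with positive probability $V$ and the two squared sampling errors are all at most four times their stated bounds. The expectation bounds require independence only within each sample of size $k$.

We may therefore generate all samples from the same independent uniform variables $u_1,\dots,u_k\in(0,1]$. The $i$th draw from an ordered set $S$ is its $\lceil u_i|S|\rceil$th element. Every set has at most $n$ elements, so there are at most $n^{2k}$ distinct outcomes. Enumerate these as well. Since $N=O(h\log n)$, the whole list has size $n^{O_{h,\varepsilon}(1)}$. ∎

## Appendix E: Row Replacement

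*Proof of Proposition 2.* Replacing $C$ by $\bar C$ changes none of the distances, so assume that $C$ has zero row and column sums. Every fixed-order least-squares fit then has the same property. If $\delta_2^*(C)=0$, the row list of Theorem 1 suffices by (1). Assume that $\delta_2^*(C)>0$.

Put
$$r=\lceil\varepsilon^{-2}\rceil,\qquad h=r^r,\qquad Q=P_h.$$

*The algorithm.* For each pair $(\sigma_0,\tau_0)$ listed by Theorem 1, do the following.

1. Compute the best fit $M^0$ in these orders, and let $\Delta_0=\|C-M^0\|_2$.
2. Arrange the columns in the order $\tau_0$. Apply Lemma 3 to $C=M^0+(C-M^0)$ with $\Delta=5000\Delta_0$. The acuteness hypothesis holds by Section 3.2.
3. For each listed $Z$, project its rows onto $W_h$. Apply Theorem 3 to them in the coordinates of Section 5.2, and output an order of the fitted chain.

By Lemma 1, this takes polynomial time for fixed $\varepsilon$.

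*A good branch.* Let $M$ be the best fit for $(\sigma^*,\tau^*)$, and let $E=\|C-M\|_2$. Take the pair $(\sigma_0,\tau_0)$ that Theorem 1 provides for $M$. Then $E/2\le\Delta_0\le4001E$, and (1) gives
$$\|(M^0)^{\cdot,\tau^*}-(M^0)^{\cdot,\tau_0}\|_2\le2(\Delta_0+E)+2000E\le\Delta.$$

From now on, arrange the columns of $C$ and $M$ in the order $\tau^*$. By Lemma 3, some $Z$ lies within $O(\varepsilon E)$ of $CQ$. Projecting its rows onto $W_h$ preserves this bound. Let $X$ be the fit to this $Z$, and let $\sigma$ be its order.

For every matrix $X'$ that has rows in $W_h$ and is Monge under some row order,
$$\|CQ-X\|_2\le(1+\varepsilon)\|CQ-X'\|_2+O(\varepsilon E).\tag{E.1}$$
Averaging over strips and centering both preserve nonincreasing vectors. So $X'=MQ$ is allowed. It follows that $CQ-X$ and $D=X-MQ$ both have norm $O(E)$.

*Choosing a resolution.* The differences $P_{r^\ell}-P_{r^{\ell-1}}$, for $1\le\ell\le r$, are mutually orthogonal projections. Hence some $\ell$ satisfies
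$$\|D(P_{r^\ell}-P_{r^{\ell-1}})\|_2^2\le\|D\|_2^2/r.$$
Put $P=P_{r^\ell}$ and $G=DP=(X-M)P$. Apply Lemma 1 separately to $DP_{r^{\ell-1}}$ and to the remainder of $G$. This gives
$$\mathcal E(G)^{1/2}\le2\sqrt{24r^{\ell-1}}\,\|D\|_2.$$
At resolution $r^\ell$, the error in Lemma 2 is therefore at most $28\|D\|_2/\sqrt r=O(\varepsilon E)$.

*Exchanging the averages.* Apply Lemma 2 in both directions.

- The matrix $M+G$ lies within $O(\varepsilon E)$ of a matrix that is Monge in the row order $\sigma$.
- The matrix $X-G$ lies within $O(\varepsilon E)$ of a matrix $X'$ that is Monge in the row order $\sigma^*$.

The rows of $X-G$ lie in $W_h$, so we may project the rows of $X'$ onto $W_h$ without increasing the error. Now (E.1) gives
$$\|CQ-X\|_2^2\le\|CQ-(X-G)\|_2^2+O(\varepsilon E^2).\tag{E.2}$$

Passing from $(M,X)$ to $(M+G,X-G)$ exchanges the $P$-components of the residuals $C-M$ and $CQ-X$. It leaves their orthogonal components unchanged. Thus
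$$\|C-(M+G)\|_2^2+\|CQ-(X-G)\|_2^2=\|C-M\|_2^2+\|CQ-X\|_2^2.$$
Together with (E.2), this yields $\|C-(M+G)\|_2^2\le(1+O(\varepsilon))E^2$. The first application of Lemma 2 then gives $\delta_2(C;\sigma,\tau^*)\le(1+O(\varepsilon))E$ in the original labeling. ∎

## Appendix F: Transport and Line Costs

*Proof of Corollary 1.* Let $M$ be the best fit in the chosen orders, and let $\pi^*$ be optimal for $C$. The northwest-corner plan is optimal for $M$ [2]. Its regret for $C$ is therefore at most $\langle C-M,\pi_{\rm NW}-\pi^*\rangle$. Every coupling $\pi$ satisfies $\|\pi\|_{p'}\le\min(\|a\|_{p'},\|b\|_{p'})$. Apply Hölder's inequality. ∎

*Proof of Corollary 2.* Let $x$ be optimal, with error $E$. Enumerate a row $o$ whose error is at most $n^{-1/p}E$, and translate so that $x_o=0$. Put $a_i=D_{oi}$, and let $s_i\in\{\pm1\}$ be a sign of $x_i$. Then $\|(s_ia_i-x_i)_i\|_p\le n^{-1/p}E$. The configuration $(s_ia_i)$ consequently has error at most $3E$, and its distances are
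$$|s_ia_i-s_ja_j|=\max(a_i,a_j)-s_is_j\min(a_i,a_j).\tag{F.1}$$

The kernel
$$K(u,v)=\tfrac12(|u-v|-|u+v|)=-\operatorname{sgn}(uv)\min(|u|,|v|)$$
is Monge, because $|u-v|$ and $-|u+v|$ are. It is also odd and monotone in each variable separately. For $\alpha,\beta\in\{\pm1\}$, define
$$C_{(i,\alpha),(j,\beta)}=\alpha\beta\bigl(D_{ij}-\max(a_i,a_j)\bigr),\qquad M_{(i,\alpha),(j,\beta)}=K(\alpha s_ia_i,\beta s_ja_j).$$
The matrix $C$ is known. The matrix $M$ equals $\bar M$ and is Monge once the $2n$ points are sorted increasingly. By (F.1), $\|C-M\|_p\le12E$.

Take a row order satisfying (1). Set $\hat s_i=1$ if $(i,+1)$ comes after $(i,-1)$, and $\hat s_i=-1$ otherwise. If $\hat s_i\ne s_i$, then the row of the point $a_i$ occupies a position $t$ before the position $t'$ of the row of $-a_i$. Let $u_t\le u_{t'}$ be the correctly sorted points at those positions. Monotonicity gives, for every $v$,
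$$2\min(a_i,|v|)\le|K(a_i,v)-K(u_t,v)|+|K(-a_i,v)-K(u_{t'},v)|.$$

By (1), the array $\min(a_i,a_j)$, restricted to rows with $\hat s_i\ne s_i$, has norm $O(E)$. By (F.1) and symmetry, the configuration $(\hat s_ia_i)$ has error $O(E)$. Return the best configuration over all $o$ and all listed orders. ∎

## Appendix G: Hardness

*Proof of Theorem 4.* Given a graph, form a matrix $A$ with the two rows $\pm(e_u-e_v)$ for each edge $uv$, as in [18]. Pad it with zeros to size $q\times q$. All its row and column sums vanish. Write $A(S,T)$ for the sum of its entries over $S\times T$. Then $\mu=\max_{S,T}A(S,T)$ is the size of a maximum cut, which is NP-hard to compute.

Let $\lambda$ be a sufficiently large constant integer multiple of $q^2$, and let $N=\lambda^4q^2$. The matrix $C$ has three classes of $N$ *anchor* rows and $q$ *free* rows, and likewise for columns. Its entries are as follows.

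- The anchor blocks $(1,1)$ and $(3,3)$ equal $1$, and the other anchor blocks equal $0$.
- Each free row or column has the values $(1,0,1)$ on the three anchor classes.
- The free block is $\lambda A$.

We claim that
$$\delta_2^*(C)^2=qN+\lambda^2\|A\|_2^2-2\lambda\mu+O(q^2).\tag{G.1}$$
Given (G.1), the optimum determines $\mu$, even if it is known only within an additive error $1$. The optimum and all entries are polynomially bounded, so both assertions follow. After reversing the column order, we may work with fits whose successive row differences are nondecreasing.

*Upper bound.* Choose $S,T$ attaining $\mu$. Order the row classes as $1,S,2,S^c,3$ and the column classes as $1,T,2,T^c,3$. Use the block values
$$\frac12\begin{pmatrix}2&2&0&1&0\\2&3&1&2&1\\0&1&0&1&0\\1&2&1&3&2\\0&1&0&2&2\end{pmatrix}.$$
The successive row differences are nondecreasing, and the anchor blocks are fitted exactly. Each of the $2q$ free lines costs $N/2$ on the anchors. The fitted free block has inner product $\mu$ with $A$ and squared norm $O(q^2)$. This proves the upper bound.

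*Lower bound.* Take an optimal fit. By averaging, we can retain one row and one column from each anchor class without increasing the cost, provided that anchor–anchor errors receive weight $N^2$ and anchor–free errors weight $N$. Let $\theta$ be the largest error among the nine anchor entries. The upper bound gives $\theta=O(\lambda^{-2})$.

On the anchor columns, row $2$ minus row $1$ is close to $(-1,0,0)$, and row $3$ minus row $2$ is close to $(0,0,1)$. Both differences are monotone in the column order, so column $2$ lies between columns $1$ and $3$. The same holds for rows. After reversing both orders if necessary, the anchor rows appear as $1,2,3$. Row $3$ minus row $1$ is then nondecreasing, so the anchor columns also appear as $1,2,3$.

Let a free row have fitted values $u$ on the anchors. If it precedes row $2$, then $u_3-u_2\le2\theta$, and we put $w=(1,\frac12,\frac12)$. Otherwise $u_1-u_2\le2\theta$, and we put $w=(\frac12,\frac12,1)$. In both cases, expanding the square gives
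$$\|u-(1,0,1)\|_2^2\ge\tfrac12+\|u-w\|_2^2-2\theta.$$
The same holds for free columns. Let $\eta$ be the largest value of $\|u-w\|_2$ over all free lines, and let $B$ be the fitted free block. Then
$$\begin{aligned}\delta_2^*(C)^2&\ge qN+N^2\theta^2-4qN\theta+N\eta^2+\|\lambda A-B\|_2^2\\&\ge qN-4q^2+N\eta^2+\|\lambda A-B\|_2^2.\end{aligned}\tag{G.2}$$
Comparison with the upper bound gives $\eta=O(1/\lambda)$.

Row $3$ minus row $1$ is close to $-1$ at column $1$, to $1$ at column $3$, and to $\pm\frac12$ at each free column. Hence all free columns lie between columns $1$ and $3$, and likewise for rows.

Two free rows on the same side of row $2$ differ by $O(\eta)$ at columns $1$ and $3$. By monotonicity they differ by $O(\eta)$ at every free column. The corresponding statement holds for columns. Thus $B$ is entrywise within $O(\eta)$ of a matrix that is constant on four blocks. These blocks are determined by the sets $S$ and $T$ of free lines preceding anchor $2$.

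The mixed difference of the four block values is nonnegative. It is at most $1+O(\eta)$, because a row of $S^c$ minus a row of $S$ rises by $1+O(\eta)$ from column $1$ to column $3$. Since $A$ has zero line sums,
$$\langle A,B\rangle\le\mu+O(\eta q^2).$$
This also holds when some blocks are empty, since then $A(S,T)=0$. Substituting into (G.2) proves (G.1). ∎

## References

[1] L. Luo and J. Yang, "From cone geometry to Monge structure: Local defects and global regret in high-dimensional optimal transport," arXiv:2606.04695, 2026.

[2] R. E. Burkard, B. Klinz, and R. Rudolf, "Perspectives of Monge properties in optimization," *Discrete Appl. Math.*, vol. 70, 1996.

[3] V. G. Deineko and V. L. Filonenko, "On the reconstruction of specially structured matrices," *Aktualnyje Problemy EVM i Programmirovanije*, Dnepropetrovsk, 1979 (in Russian).

[4] J.-C. Hütter, C. Mao, P. Rigollet, and E. Robeva, "Estimation of Monge matrices," *Bernoulli*, vol. 26, 2020.

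[5] N. Flammarion, C. Mao, and P. Rigollet, "Optimal rates of statistical seriation," *Bernoulli*, vol. 25, 2019.

[6] E. Pilliat, A. Carpentier, and N. Verzelen, "Optimal rates for ranking a permuted isotonic matrix in polynomial time," arXiv:2310.01133, 2023.

[7] R. Ma, T. T. Cai, and H. Li, "Optimal permutation recovery in permuted monotone matrix model," arXiv:1911.10604, 2019.

[8] V. Chepoi and M. Seston, "Seriation in the presence of errors: A factor 16 approximation algorithm for $\ell_\infty$-fitting Robinson structures to distances," *Algorithmica*, vol. 59, 2011.

[9] J. Håstad, L. Ivansson, and J. Lagergren, "Fitting points on the real line and its application to RH mapping," *J. Algorithms*, vol. 49, 2003.

[10] K. Dhamdhere, "Approximating additive distortion of embeddings into line metrics," in *Proc. APPROX*, 2004.

[11] V. Cohen-Addad, D. Das, E. Kipouridis, N. Parotsidis, and M. Thorup, "Fitting distances by tree metrics minimizing the total error within a constant factor," in *Proc. FOCS*, 2021.

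[12] N. Ailon, M. Charikar, and A. Newman, "Aggregating inconsistent information: Ranking and clustering," *J. ACM*, vol. 55, 2008.

[13] D. B. Shmoys, É. Tardos, and K. Aardal, "Approximation algorithms for facility location problems," in *Proc. STOC*, 1997.

[14] C. Kenyon-Mathieu and W. Schudy, "How to rank with few errors," in *Proc. STOC*, 2007.

[15] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, 1985.

[16] M. Inaba, N. Katoh, and H. Imai, "Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering," in *Proc. SoCG*, 1994.

[17] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D. P. Woodruff, "A PTAS for $\ell_p$-low rank approximation," in *Proc. SODA*, 2019.

[18] N. Alon and A. Naor, "Approximating the cut-norm via Grothendieck's inequality," *SIAM J. Comput.*, vol. 35, 2006.
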